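# A Distribution-Free Sample Size for Relative Optimality Gaps in Convex Stochastic Programming

Claude

*Autonomous unpublished manuscript*

We consider minimizing the expectation of a lower semicontinuous convex cost with finite second moments over a compact convex subset of $\mathbb R^d$. We develop a randomized sampling procedure with the following guarantee. With probability at least $1-\alpha$, the optimality gap of its output is at most $h$ times the population standard deviation of the cost difference between that output and a fixed optimal solution. For $0<h\le1$ the procedure uses $O((d+\alpha^{-2})\alpha^{-2}h^{-2})$ independent observations, with a universal constant. For each fixed $\alpha\le1/2$, the order $d/h^2$ is optimal. The sample average approximation has no problem-independent sample size for this guarantee at 90% confidence, even for two-stage linear programs with two first-stage variables. A sequential version of our procedure also accepts an absolute tolerance and stops early on well-conditioned problems. Our results concern the number of observations; we give no efficient implementation.

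*Subject classifications:* programming: stochastic, convex; statistics: sampling, nonparametric.

## 1. Introduction

Large stochastic programs are usually solved by sampling, and the analyst must decide how many scenarios to draw. The available finite-sample answers involve Lipschitz constants, diameters, variance bounds or curvature. These quantities are seldom known and vary without limit from one problem to another.

Bayraksan and Morton (2011) use a measure of quality that has no units. They compare the optimality gap $\mu_x$ of a candidate $x$ with the standard deviation $\sigma(x)$ of $f(x,\xi)-f(x^*,\xi)$, where $f$ is the random cost and $x^*$ is optimal. Their procedure reports that the gap is at most $h$ times an estimate of this standard deviation, plus a tolerance $\epsilon>0$. The report is valid asymptotically, for a fixed problem. Termination relies on the tolerance and on a supplied sequence of candidates with an optimal limit point, and there is no bound on the total number of observations.

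Their criterion suggests a stronger possibility. Is there a single sample size, depending only on $h$, $\alpha$ and the number of decision variables, from which one can find, for every convex stochastic program, a solution $\hat x$ with

$$P\big(\mu_{\hat x}\le h\,\sigma(\hat x)\big)\ge1-\alpha\,?\tag{1}$$

We show that there is, assuming a compact feasible region, lower semicontinuous costs and finite second moments. For fixed $\alpha\le1/2$, the smallest such sample size has order $d/h^2$.

The difficulty is that the right-hand side of (1) is evaluated at the returned solution and has no additive term. Being close to $x^*$ is therefore not enough. If $f(x,\xi)=x_1^2+\xi x_1+|x_2|$ and $E\xi=0$, every point $(0,x_2)$ with $x_2\ne0$ violates the inequality. In general the standard deviation also depends on events too rare to appear in the sample.

Monte Carlo assessment of solution quality was developed by Mak et al. (1999) and Bayraksan and Morton (2006), among others. Bayraksan and Pierre-Louis (2012) and Pasupathy and Song (2021) give further sequential procedures. Aolaritei et al. (2026) obtain finite-sample stopping rules for stochastic gradient descent from bounds on the problem's constants. Sample sizes for an absolute tolerance are given by Shapiro and Nemirovski (2005) under light tails, and by Oliveira and Thompson (2023) and Liu and Tong (2024) under heavy tails. Lawrence et al. (2025) adapt to unknown constants, and Jiang and Pananjady (2026) study instance-dependent rates. In these results, the error bound or the sample size at which it applies depends on the problem.

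Two works are closest to ours. Bartl and Mendelson (2022) recover central-limit rates under heavy tails for twice differentiable convex costs with a nonsingular expected Hessian, once the sample size passes a problem-dependent threshold. Chen and Cherapanamjeri (2023) estimate a mean in its unknown Mahalanobis norm from $O(d\ln(1/\alpha)/h^2)$ observations. This yields (1) for the particular cost $\|x-\xi\|^2$. To our knowledge, no finite sample size for (1) was known for general convex costs.

We borrow several tools. Comparing decisions by a vote among batches is the idea of median-of-means tournaments (Lugosi and Mendelson 2020, Lecué and Lerasle 2020). The use of Helly's theorem to describe a solution by $d$ sampled constraints comes from the scenario approach (Calafiore and Campi 2005, Campi and Garatti 2011). Descriptions that carry additional discrete information go back to Littlestone and Warmuth (1986). We combine these tools to find the scale of cost at which sampling noise first matters, with no prior bound on that scale. We then construct a path along which the noise in the cost must change, and we stop at a random place on the path. This last step removes the additive tolerance.

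Section 2 gives our assumptions, and §3 states the procedure. Section 4 proves its validity and bounds its sample size. Lower bounds appear in §5. We turn to two-stage linear programs in §6 and conclude in §7.

## 2. Framework

The problem is

$$\min_{x\in X}Ef(x,\xi).\tag{SP}$$

We can draw independent and identically distributed (i.i.d.) observations of $\xi$, each of which reveals the function $f(\cdot,\xi)$. We assume the following.

**A1.** $X\subset\mathbb R^d$ is nonempty, compact and convex.

**A2.** $f$ is measurable, and $f(\cdot,\xi)$ is real-valued, convex and lower semicontinuous (lsc) on $X$ for every $\xi$.

**A3.** $Ef^2(x,\xi)<\infty$ for every $x\in X$, and (SP) has an optimal solution.

For $x,y\in X$, let $\mu(x,y)$ and $\sigma(x,y)$ be the mean and standard deviation of $f(x,\xi)-f(y,\xi)$. We say that $y$ *dominates* $x$ if $\mu(x,y)>h\sigma(x,y)$. Fix any optimal solution $x^*$ and write $\mu_x=\mu(x,x^*)$ and $\sigma(x)=\sigma(x,x^*)$. Then (1) asks for an output that $x^*$ is unlikely to dominate.

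This differs from the setting of Bayraksan and Morton (2011) in two respects. First, they minimize the variance over all optimal solutions, so the two definitions of $\sigma(x)$ agree when the optimum is unique. Second, (1) involves the population standard deviation, so it is not an observable confidence interval. An unobserved scenario can make the gap arbitrarily large, which is the obstruction of Bahadur and Savage (1956). It does not obstruct (1), because such a scenario raises the standard deviation even more.

A *batch* of size $b$ is the random function $F(x)=b^{-1}\sum_{j=1}^bf(x,\xi^j)$. For a given batch size, $y\in X$ and $t\ge0$, define

$$q(y,t)=\sup_{x\in X}P\big(F(x)<F(y)-t\big),\qquad s^*=\inf\{t\ge0:\ q(y,t)\le\gamma\text{ for some }y\in X\},$$

where $\gamma=1/100$. We call $s^*$ the *noise level*. It is finite because $F(y)-\min_XF$ is finite. If $t<s^*$, every decision has a competitor that beats it by more than $t$ with probability greater than $\gamma$.

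For a finite collection $A$ of batches, the sample counterparts are

$$N_A(y,t)=\max_{x\in X}\#\{i\in A:\ F_i(x)<F_i(y)-t\},\qquad W_A(t)=\min_{y\in X}N_A(y,t).$$

By A2, $N_A$ is lsc in $(y,t)$. Hence the minimum is attained, and $W_A$ is nonincreasing, right-continuous and zero for large $t$. By convexity, the maximum defining $N_A$ can be restricted to a countable dense subset of the relative interior of $X$. The minimizers below can therefore be selected measurably (Rockafellar and Wets 1998, Ch. 14).

Finally, let $K_1,\dots,K_r$ be compact convex subsets of $X$. A *basic point* of this family is the point of least Euclidean norm in a nonempty set $X\cap\bigcap_{i\in I}K_i$ with $|I|\le d$. For $r\ge d$ there are at most $(er/d)^d$ basic points.

## 3. Sequential Sampling Procedure

Let $0<h\le1$ and $0<\alpha\le1/2$. Set

$$\rho=\gamma/100,\qquad\eta=\rho\alpha/56,\qquad\bar b=\lceil(\eta h)^{-2}\rceil,\qquad m'=\lceil(60/\eta)^2\rceil.$$

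Let $m$ be the least integer satisfying

$$m\ge8d/\gamma\qquad\text{and}\qquad\beta:=(6em/d)^de^{-\gamma^2m/32}\le\eta^2.$$

We make no attempt to optimize constants, and $c_0$ denotes a universal constant whose value may change. We have $m\le c_0(d+\ln(1/\alpha))$ and

$$\bar n:=(15m+m')\,\bar b\le c_0\,\frac{d+\alpha^{-2}}{\alpha^2h^2}.\tag{2}$$

The procedure has two subroutines, and all batches are drawn independently. The first subroutine returns a decision $z$ and a scale $s$ such that $z$ is rarely beaten by more than $3s$.

**Locate($b$).** Use batches of size $b$.

1. Draw a collection $A$ of $2m$ batches. Let $s$ be the least $t\ge0$ with $W_A(t)\le4\gamma m$.
2. Draw a collection $B$ of $m$ batches, and let $\hat y$ minimize $N_B(\cdot,s)$. For $i\in B$, let $\tau_i$ be $F_i(\hat y)$ rounded up to an integer multiple of $s$, with no rounding if $s=0$. Let $L$ be the list of basic points of the sets $\{x\in X:F_i(x)\le\tau_i\}$, $i\in B$.
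3. Draw a collection $C$ of $m$ batches. Return $(z,s)$, where $z$ minimizes $N_C(\cdot,3s)$ over $L$.

The tournament winner $\hat y$ may fit its own sample and perform badly on a new one. Step 2 therefore keeps only its rounded costs and rebuilds a decision from at most $d$ of them.

**Randomize($z,s$).** If $s=0$, return $z$. Otherwise use batches of size $\bar b$.

1. Set $z_0=z$. For $j=0,\dots,10$, draw $m$ batches and form the sets $\{x\in X:F_i(x)\le F_i(z_j)-s/2\}$. Let $z_{j+1}$ be a basic point that lies in the most sets.
2. Let $x(t)$, $0\le t\le11$, be the piecewise linear path with $x(j)=z_j$. Draw $m'$ batches and set
$$\hat\phi(t)=\min_{|c|\le4}\frac1{m'}\sum_{i=1}^{m'}\min\left\{\left|\frac{F_i(x(t))-F_i(z)}s-c\right|,\,1\right\}.$$
3. Draw $U$ uniformly from $(0,\rho)$. Return $x(\hat t)$, where $\hat t$ is the first $t$ with $\hat\phi(t)\ge U$, or $\hat t=11$ if there is none.

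The function $\hat\phi$ measures the dispersion of the cost change along the path. At points dominated by $x^*$, the batch cost is nearly $F(x^*)$ plus a constant. All such points therefore have nearly the same dispersion, and a random level is unlikely to select them.

**Sequential Sampling Procedure:**

**Input:** $0<h\le1$, $0<\alpha\le1/2$ and $\epsilon\ge0$.

**Output:** A solution $\hat x\in X$.

0. Set $k=1$.
1. Set $b_k=2^k\lceil8/h^2\rceil$. If $4mb_k>\bar n$, go to 3.
2. Let $(z,s)=\mathrm{Locate}(b_k)$. If $6s\le\epsilon$, output $z$ and stop. Otherwise increase $k$ by one and go to 1.
3. Let $(z,s)=\mathrm{Locate}(\bar b)$, and output $\mathrm{Randomize}(z,s)$.

Step 3 alone uses at most $\bar n$ observations and achieves (1). The preceding steps allow an earlier exit.

## 4. Finite-Sample Validity and Bounded Stopping

We collect preliminary facts in §4.1, analyze the two subroutines in §§4.2–4.3, and prove the main results in §4.4. Assumptions A1–A3 hold throughout.

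### 4.1. Preliminaries

We use three classical results.

- *Helly's theorem.* A finite family of convex sets in $\mathbb R^d$ with empty intersection has a subfamily of at most $d+1$ sets with empty intersection.
- *Bounded differences* (McDiarmid 1989). If $Y$ is a function of $r$ independent variables and changing one of them changes $Y$ by at most $c$, then each of $P(Y-EY\ge a)$ and $P(Y-EY\le-a)$ is at most $\exp(-2a^2/(rc^2))$.
- *The Dvoretzky–Kiefer–Wolfowitz inequality* (Massart 1990). The uniform distance between a distribution function and its empirical version from $r$ observations exceeds $a$ with probability at most $2e^{-2ra^2}$. Its mean is thus at most $\sqrt{\pi/(2r)}$.

**Lemma 1.** *If finitely many compact convex subsets of $X$ intersect, the least-norm point of their intersection is a basic point of the family.*

**Proof.** Let $a$ be its norm and let $O=\{x\in X:\|x\|<a\}$. If $O$ is empty, take $I=\emptyset$. Otherwise add $O$ to the family. Helly's theorem gives at most $d+1$ sets with empty intersection, and $O$ must be among them. Let $I$ index the others. In either case the least norm in $X\cap\bigcap_{i\in I}K_i$ is $a$, and the least-norm point is unique. ∎

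**Lemma 2.** *Let $K_1,\dots,K_r$ be i.i.d. random compact convex subsets of $X$, possibly empty. Let $p(x)=P(x\in K_1)$, and let $\hat p(x)$ be the fraction of the sets that contain $x$. Let $\bar x$ maximize $\hat p$ over the basic points. Then $\bar x$ maximizes $\hat p$ over $X$. Moreover, if $2d/r\le\delta\le1$,*

$$P\big(p(\bar x)<\hat p(\bar x)-\delta\big)\le(er/d)^de^{-\delta^2r/2}.$$

**Proof.** For the first claim, apply Lemma 1 to the sets containing a maximizer over $X$. For the second, fix $I$ with $|I|\le d$ and condition on the sets it indexes. This fixes the corresponding basic point, if there is one. Replacing those sets by independent copies changes $\hat p$ at that point by at most $d/r\le\delta/2$. The resulting average exceeds its mean by more than $\delta/2$ with probability at most $e^{-\delta^2r/2}$. Sum over $I$. ∎

**Lemma 3.** *Suppose $b\ge16/h^2$ and $y$ dominates $x$. Then*

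$$P\big(F(x)-F(y)>\mu(x,y)/2\big)\ge3/4.$$

*If also $q(x,3s)\le1/5$, then $\mu(x,y)<6s$.*

**Proof.** Chebyshev's inequality bounds the complementary probability by $4/(bh^2)\le1/4$. If $\mu(x,y)\ge6s$, this gives $q(x,3s)\ge3/4$. ∎

### 4.2. Locating the Noise Level

**Proposition 1.** *For any batch size, with probability at least $1-5\beta$ the output of Locate satisfies*

$$s\le s^*\qquad\text{and}\qquad q(z,3s)\le1/5.\tag{3}$$

**Proof.** *Step 1: the scale is not too large.* Fix $t>s^*$ and $y$ with $q(y,t)\le\gamma$. For $t'>t$, consider the $2m$ sets $\{x\in X:F_i(x)\le F_i(y)-t'\}$, $i\in A$. Each contains any given point with probability at most $\gamma$. By Lemma 2 with $\delta=\gamma$, the probability that some point lies in more than $4\gamma m$ of them is at most $\beta$. As $t'\downarrow t$, these events increase to $\{N_A(y,t)>4\gamma m\}$, which contains $\{s>t\}$. Letting $t\downarrow s^*$ gives $P(s>s^*)\le\beta$.

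*Step 2: the scale suits the other samples.* The functions $W_A$ and $W_{B\cup C}$ have the same distribution. Their mean $w(t)$ is nonincreasing, right-continuous and tends to zero. Let $t_0$ be the least $t\ge0$ with $w(t)\le5\gamma m$.

Changing one batch changes $W_A(t)$ by at most one. Hence, for $t<t_0$,

$$P(s\le t)=P\big(W_A(t)\le4\gamma m\big)\le e^{-\gamma^2m},$$

and so $P(s<t_0)\le\beta$. Likewise $P(W_{B\cup C}(t_0)>6\gamma m)\le\beta$. By monotonicity, with probability at least $1-2\beta$,

$$W_{B\cup C}(s)\le6\gamma m.\tag{4}$$

*Step 3: the list contains a point that does well on $C$.* Generate $B$ and $C$ by drawing $m$ pairs of batches and then tossing a fair coin to decide which member of each pair goes to $B$. Condition on $A$ and on the pairs, and suppose (4) holds. Before tossing the coins, choose $y^\circ$ with $N_{B\cup C}(y^\circ,s)\le6\gamma m$, and put $u_i=F_i(y^\circ)$.

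Rounding a number in $[u_i-s,u_i+s]$ as in Locate produces one of at most three levels, none larger than $u_i+2s$. The sublevel sets of the $F_i$ at these levels, for $i\in B\cup C$, form a family of at most $6m$ sets. Let $Z$ be its set of basic points. Then $|Z|\le(6em/d)^d$, and $Z$ does not depend on the coins.

For $v\in Z$, put $H_v=\{i\in B\cup C:F_i(v)>u_i+2s\}$. The difference $|H_v\cap C|-|H_v\cap B|$ is a sum of $m$ independent mean-zero variables in $[-1,1]$. Thus, except with probability $|Z|e^{-\gamma^2m/2}\le\beta$,

$$|H_v\cap C|\le|H_v\cap B|+\gamma m\qquad\text{for all }v\in Z.\tag{5}$$

By the choice of $\hat y$, we have $N_B(\hat y,s)\le N_B(y^\circ,s)\le6\gamma m$. Using each of these two points as the competitor of the other, we find that

$$J=\{i\in B:|F_i(\hat y)-u_i|\le s\}$$

omits at most $12\gamma m$ members of $B$. The sets $\{x\in X:F_i(x)\le\tau_i\}$, $i\in J$, all contain $\hat y$. Let $v$ be the least-norm point of their intersection. These sets belong both to the family defining $L$ and to the family defining $Z$, so Lemma 1 gives $v\in L\cap Z$.

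Since $H_v\cap J=\emptyset$, (5) yields $|H_v\cap C|\le13\gamma m$. For $i\notin H_v$, the inequality $F_i(x)<F_i(v)-3s$ implies $F_i(x)<u_i-s$. Therefore

$$N_C(z,3s)\le N_C(v,3s)\le13\gamma m+N_C(y^\circ,s)\le19\gamma m.\tag{6}$$

*Step 4: validation.* Now condition only on $A$ and $B$, which determine $s$ and $L$. For each $v\in L$ with $q(v,3s)>20\gamma$, fix $x$ with $P(F(x)<F(v)-3s)>20\gamma$. Counting the batches in $C$ for which this event occurs gives

$$P\big(N_C(v,3s)\le19\gamma m\big)\le e^{-2\gamma^2m}.$$

The sum over $L$ is at most $\beta$. Outside these events, (6) implies $q(z,3s)\le20\gamma=1/5$. The exceptional probabilities in the four steps total at most $5\beta$. ∎

### 4.3. Removing the Absolute Tolerance

By Lemma 3, the point $z$ can be dominated only by a margin smaller than $6s$. We now use the other half of (3), which says that there is real noise at scale $s$.

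**Proposition 2.** *Suppose $(z,s)$ satisfies (3) for batch size $\bar b$. For every fixed $y\in X$, the probability that $y$ dominates the output of Randomize$(z,s)$ is at most $\alpha/2+22\beta$.*

**Proof.** If $s=0$, Lemma 3 shows that no point dominates $z$. Assume $s>0$.

*Step 1: the path.* Condition on $z_j$. Since $s/2<s^*$, some $x$ satisfies $P(F(x)\le F(z_j)-s/2)>\gamma$. Except with probability $e^{-\gamma^2m/8}\le\beta$, this $x$ lies in at least a fraction $3\gamma/4$ of the sets used to select $z_{j+1}$. Apply Lemma 2 with $\delta=\gamma/4$. Except with total probability $22\beta$, the path then satisfies

$$P\big(F(z_{j+1})\le F(z_j)-s/2\big)\ge\gamma/2,\qquad j=0,\dots,10,\tag{7}$$

where $F$ is a new batch. Fix such a path for the rest of the proof, and define

$$D(t)=\frac{F(x(t))-F(z)}s,\qquad\phi(t)=\min_{|c|\le4}E\min\{|D(t)-c|,1\}.$$

Let $c(t)$ attain the minimum. A finite lsc convex function on a segment is continuous, so $D$, $\phi$ and $\hat\phi$ are continuous. Also $\phi(0)=\hat\phi(0)=c(0)=0$.

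*Step 2: the dispersion must rise.* Let $t^*$ be the largest $t\in[0,11]$ such that $\phi\le2\rho$ on $[0,t]$. For $t\le t^*$, Markov's inequality gives

$$P\big(|D(t)-c(t)|>0.1\big)\le20\rho=\gamma/5.\tag{8}$$

Let $j\le t\le\min\{j+1,t^*\}$. On the event in (7), convexity gives $D(t)\le D(j)-(t-j)/2$. Because $\gamma/2>2\gamma/5$, that event contains an outcome outside the events in (8) for both $j$ and $t$. Hence

$$c(t)\le c(j)+0.2-(t-j)/2.$$

It follows that $c(j)\le-0.3j$ for integers $j\le t^*$, and that $c(t)\le0.2$ for all $t\le t^*$. On the other hand, (3) gives $P(D(t)<-3)\le1/5$, which with (8) forces $c(t)\ge-3.1$. Therefore $t^*<11$, and continuity gives

$$\phi(t^*)=2\rho.\tag{9}$$

*Step 3: dominated points have nearly equal dispersion.* For a random variable $Y$, let

$$\Phi(Y)=\inf_{c\in\mathbb R}E\min\{|Y-c|,1\}.$$

Adding a constant to $Y$ does not change $\Phi(Y)$, and $|\Phi(Y)-\Phi(Y')|\le E|Y-Y'|$. If $t\le t^*$ and $|c|>4$, then (8) and $-3.1\le c(t)\le0.2$ show that $|D(t)-c|\ge0.8$ with probability at least $1-\gamma/5$. Such a $c$ gives an expectation above $2\rho$. Thus $\phi(t)=\Phi(D(t))$ for $t\le t^*$.

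Suppose $t\le t^*$ and $y$ dominates $x(t)$. Write $D(t)=V+G$, where

$$V=\frac{F(y)-F(z)}s,\qquad G=\frac{F(x(t))-F(y)}s,\qquad\nu=EG>0.$$

By Lemma 3, $G>\nu/2$ with probability at least $3/4$. By (8), $D(t)\le0.3$ with probability at least $1-\gamma/5$. So $V<0.3-\nu/2$ with probability greater than $1/5$. Since (3) gives $P(V<-3)\le1/5$, we conclude that $\nu<7$.

Domination and the choice of $\bar b$ now give $E|G-\nu|\le\nu/(h\sqrt{\bar b})\le7\eta$. Consequently,

$$|\phi(t)-\Phi(V)|\le7\eta\quad\text{whenever }t\le t^*\text{ and }y\text{ dominates }x(t).\tag{10}$$

The number $\Phi(V)$ does not depend on $t$.

*Step 4: estimating the dispersion.* Let $\Delta=\sup_t|\hat\phi(t)-\phi(t)|$, and let $\hat P$ be the empirical distribution of the $m'$ batches. The identity

$$\min\{|a-c|,1\}=\int_{c-1}^c\mathbf 1\{a\le r\}\,dr+\int_c^{c+1}\mathbf 1\{a>r\}\,dr$$

implies

$$\Delta\le\int_{-5}^5\sup_t\big|\hat P(D(t)\le r)-P(D(t)\le r)\big|\,dr.$$

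Fix $r$ and one of the eleven segments. By convexity, the set of $t$ in this segment with $D(t)\le r$ is a closed interval $[T_1,T_2]$. Put $T_1=T_2=12$ if it is empty. Its indicator is $\mathbf 1\{T_1\le t\}-\mathbf 1\{T_2<t\}$. Applying the Dvoretzky–Kiefer–Wolfowitz inequality to both endpoints, summing over segments and integrating over $r$, we obtain

$$E\Delta\le10\cdot11\cdot2\sqrt{\pi/(2m')}\le4.6\,\eta.$$

*Step 5: the random level.* If $\Delta<\rho$, then (9) gives $\hat\phi(t^*)>\rho>U$. In that case $\hat t\le t^*$ and $\hat\phi(\hat t)=U$. If, in addition, $y$ dominates $x(\hat t)$, then (10) gives $|U-\Phi(V)|\le7\eta+\Delta$. The variable $U$ has density $1/\rho$ and is independent of $\Delta$. Hence the probability of domination is at most

$$P(\Delta\ge\rho)+\frac{2(7\eta+E\Delta)}\rho\le\frac{14\eta+3E\Delta}\rho\le\frac{28\eta}\rho=\frac\alpha2.$$

Adding the exceptional probability from Step 1 completes the proof. ∎

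### 4.4. Main Results

**Theorem 1.** *Assume A1–A3, and let $0<h\le1$ and $0<\alpha\le1/2$. Step 3 of the procedure, run by itself, uses at most $\bar n\le c_0(d+\alpha^{-2})/(\alpha h)^2$ i.i.d. observations. For every fixed $y\in X$, its output satisfies*

$$P\big(\mu(\hat x,y)\le h\,\sigma(\hat x,y)\big)\ge1-\alpha.$$

*In particular, (1) holds for each fixed optimal solution $x^*$.*

**Proof.** Locate uses $4m$ batches, and Randomize uses at most $11m+m'$. This gives the sample size (2). By Propositions 1 and 2, the failure probability is at most $\alpha/2+27\beta\le\alpha$. ∎

Any relation between variance and gap turns (1) into an absolute statement, and the procedure need not know the relation. If $\sigma^2(x)\le M\mu_x^\theta$ on $X$ with $0\le\theta<2$, then $\mu_{\hat x}\le(Mh^2)^{1/(2-\theta)}$ with probability at least $1-\alpha$. If $\sigma(x)\le\kappa\mu_x$ on $X$ and $h\kappa<1$, then $\hat x$ is exactly optimal with that probability. Here $\kappa^2$ plays the role of the condition number of Shapiro et al. (2002).

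**Theorem 2.** *Under the hypotheses of Theorem 1, and for any $\epsilon\ge0$, the sequential procedure has the following properties.*

*(i) $P\big(\mu_{\hat x}\le\max\{h\sigma(\hat x),\epsilon\}\big)\ge1-\alpha$.*

*(ii) It never uses more than $3\bar n$ observations.*

*(iii) If $\sigma(x)\le\kappa(\mu_x+\epsilon)$ for all $x\in X$, then with probability at least $1-\alpha$ it uses at most $c_0(d+\ln(1/\alpha))(h^{-2}+\kappa^2)$ observations.*

**Proof.** Let $K$ be the number of indices $k\ge1$ with $4mb_k\le\bar n$. The costs $4mb_k$ double at each iteration, so step 2 uses at most $2\bar n$ observations in all. This proves (ii).

Suppose the procedure stops in step 2 and (3) holds. If $x^*$ dominates $z$, Lemma 3 gives $\mu_z<6s\le\epsilon$. The failure probability in (i) is therefore at most $\alpha/2+(5K+27)\beta$. From $\bar n\le32mm'/(\eta h)^2$ we obtain $2^K\le m'/\eta^2\le\eta^{-5}$, so $K\le5/\eta$. Since $\beta\le\eta^2$, we have $(5K+27)\beta\le\alpha/2$. This proves (i).

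For (iii), let $k$ be the first index with $b_k\ge3600\kappa^2$. At this batch size, Chebyshev's inequality gives

$$P\big(F(x)<F(x^*)-\epsilon/6\big)\le\frac{\sigma^2(x)}{b_k(\mu_x+\epsilon/6)^2}\le\frac{36\kappa^2}{b_k}\le\gamma$$

when $\sigma(x)>0$, and the probability is zero when $\sigma(x)=0$. Thus $s^*\le\epsilon/6$. If $k\le K$, Proposition 1 shows that with probability at least $1-5\beta$ the procedure stops by iteration $k$, having used at most $8mb_k$ observations. If $k>K$, it uses at most $3\bar n<12mb_k$. Finally, $b_k\le\max\{b_1,7200\kappa^2\}$. ∎

## 5. Lower Bounds on the Sample Size

Let $n(d,h,\alpha)$ be the least $n$ with the following property. For every $X$ and $f$ satisfying A1–A2, some rule based on $n$ observations achieves (1) under all distributions for which A3 holds and the optimum is unique. The rule may be randomized and may depend on $X$ and $f$. Write $\chi^2_{d,1-\alpha}$ for the $(1-\alpha)$-quantile of the chi-square distribution with $d$ degrees of freedom.

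**Theorem 3.** *Let $0<h\le1$ and $0<\alpha\le1/2$. Then*

$$n(d,h,\alpha)\ge\frac{\chi^2_{d,1-\alpha}}{4h^2}\ge\frac d{12h^2}.\tag{11}$$

*If $h\le1/3$, then also*

$$n(d,h,\alpha)\ge\frac d{16h^2}\left(\frac{\ln(1/\alpha)}{\ln(32d)}-2d\ln(32d)\right).\tag{12}$$

Theorem 1 and (11) show that $n(d,h,\alpha)$ has order $d/h^2$ for fixed $\alpha$. Inequality (12) rules out a universal bound of the form $c_0(d+\ln(1/\alpha))/h^2$, which Gaussian problems would suggest. The proof of (11) is the standard Gaussian argument. That of (12) follows an idea of Chen and Cherapanamjeri (2023), who make one direction much less variable than the sample suggests. We add an unobserved scenario that positions the optimum.

**Proof.** For (11), let $X$ be a ball about the origin and $f(x,\xi)=\|x\|^2/2-\xi^\top x$. If $\xi\sim N(\theta,I)$ with $\theta\in X$, then $\mu_x=\|x-\theta\|^2/2$ and $\sigma(x)=\|x-\theta\|$. The event in (1) is thus $\|\hat x-\theta\|\le2h$.

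Give $\theta$ the prior $N(0,\tau^2I)$. The posterior is normal with covariance $(n+\tau^{-2})^{-1}I$, and among balls of a given radius, the one centered at its mean has the most mass. Hence

$$(1-\alpha)P(\theta\in X)\le P\big(\chi^2_d\le4h^2(n+\tau^{-2})\big).$$

Let the radius of $X$ and then $\tau$ tend to infinity. The second inequality in (11) holds because the median of $\chi_d^2$ is at least $d-2/3$.

For (12), let $X=[0,1]^d$ and $p=8h^2/d$. Scenario $j\in\{0,\dots,d\}$ has cost

$$f(x,j)=\frac p2\sum_{l=1}^dx_l-x_j,\qquad\text{where }x_0=0.$$

Under $P$, each $j\ge1$ has probability $p$, and scenario 0 has the remainder. Cover $X$ by the $(4d)^d$ closed grid cubes of side $1/(4d)$. For each cube $Q$, with upper corner $u$, and each $i\in\{1,\dots,d\}$, add a scenario $(Q,i)$. It has $P$-probability zero and cost

$$f(x,0)+4n\sum_{j\ne i}(x_j-u_j)^+.$$

Under $P$ the optimum is the all-ones vector. With $v=\mathbf 1-x$, we have $\mu_x=p\|v\|_1/2$ and $\sigma^2(x)\le p\|v\|_1$. So $\mu_x\le h\sigma(x)$ implies $\|v\|_1\le d/2$, and some coordinate of $x$ is at least $1/2$. For any rule achieving (1), there are therefore a cube $Q$ and an index $i$ such that $x_i\ge1/2$ throughout $Q$ and

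$$P(\hat x\in Q)\ge r:=(4d)^{-d}/2.$$

Construct $P'$ in two steps. First lower the probability of scenario $i$ to $p/(32d)$, giving the difference to scenario 0. Then mix in scenario $(Q,i)$ with weight $1/(4n)$. The unique optimum under $P'$ has $x_i^*=0$ and $x_j^*=u_j$ for $j\ne i$. Under $P'$, every $x\in Q$ satisfies

$$\mu_x\ge\frac p8,\qquad h^2\sigma^2(x)\le h^2\left(\frac p{32d}+\frac{pd}{(4d)^2}\right)=\frac{3p^2}{256}<\frac{p^2}{64}.$$

Consequently $P'(\hat x\in Q)\le\alpha$.

Let $S$ count the observations equal to $i$, and put $a=2np+\ln(2/r)$. Under $P$ we have $Ee^S\le e^{2np}$, so $P(S>a)\le r/2$. On samples that are possible under $P$, the likelihood ratio of $P'$ to $P$ is at least $(1-1/(4n))^n(32d)^{-S}\ge(32d)^{-S}/2$. Therefore

$$\alpha\ge(r/4)(32d)^{-a}.$$

Since $\ln(4/r)\le d\ln(32d)$, taking logarithms gives

$$\ln(1/\alpha)\le2np\ln(32d)+2d\ln^2(32d),$$

which is (12). ∎

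## 6. Application to Two-Stage Stochastic Linear Programs

Let $X$ be a polytope and

$$f(x,\xi)=c^\top x+\min_{w\ge0}\{g(\xi)^\top w:\ W(\xi)w=r(\xi)-T(\xi)x\}.$$

Suppose the second-stage value is finite on $X$ in every scenario and is square integrable at each $x\in X$. Then A1–A3 hold. The sample size in Theorem 1 depends on this model only through the number of first-stage variables. It does not involve the size of the second stage, the dimension of $\xi$, the number of scenarios or the magnitude of the dual multipliers.

The sample average approximation (SAA) minimizes $n^{-1}\sum_{i=1}^nf(x,\xi^i)$ over $X$. It cannot replace our procedure, however large a problem-independent sample is allowed. Feldman (2016) showed that SAA can fail in the plane for bounded convex costs. Our example likewise uses many extreme points, and the SAA solution in it is unique.

**Proposition 3.** *For every $n\ge1$ and $h>0$, there is a two-stage linear program with two first-stage variables, finitely many scenarios, fixed and relatively complete recourse, and a unique optimum, with the following property. With probability at least $3/16$, the SAA problem with $n$ observations has a unique solution $x$, and $\mu_x>h\sigma(x)$.*

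**Proof.** Take an integer $R>4nh^2$ and distinct $t_1,\dots,t_R\in[1,2)$. Let $X$ be the polygon with vertices $v_0=(0,0)$ and $v_j=(t_j,t_j^2)$, $j=1,\dots,R$. For $j\ge1$, define

$$\lambda_j(x)=\max\Big\{w_j:\ w\ge0,\ \sum_{i=0}^Rw_i=1,\ \sum_{i=0}^Rw_iv_i=x\Big\}.$$

Scenario $j\ge1$ has probability $1/(4nR)$ and cost $x_1-2n\lambda_j(x)$. Scenario 0 has the remaining probability and cost $x_1$. Only the second-stage objective is random.

Since $x_1\ge t_j\lambda_j(x)\ge\lambda_j(x)$, the expected cost is at least $x_1/2$. Hence $v_0$ is the unique optimum, with cost zero in every scenario. At a vertex $v_j$ with $j\ge1$, we have $\lambda_i(v_j)=\mathbf 1\{i=j\}$. Thus $\mu_{v_j}\ge1/2$ and $\sigma^2(v_j)\le n/R$, so $\mu_{v_j}>h\sigma(v_j)$.

With probability $\frac14(1-\frac1{4n})^{n-1}\ge3/16$, exactly one observation differs from scenario 0. If it is scenario $j$, the SAA objective satisfies

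$$x_1-2\lambda_j(x)\ge(t_j-2)\lambda_j(x)\ge t_j-2,$$

with equality throughout exactly at $x=v_j$. ∎

## 7. Conclusions

We have shown that the relative criterion of Bayraksan and Morton (2011), stated with the population standard deviation and a fixed optimal solution, can be met with a sample size chosen before the problem is seen. Under A1–A3 and i.i.d. sampling, our findings are as follows.

- For each fixed $\alpha\le1/2$, order $d/h^2$ observations are necessary and sufficient for (1). No absolute tolerance, supplied sequence of candidates or bound on the problem's constants is required.
- A sequential version has a deterministic cap on its sample size. With high probability it stops earlier when the problem is well conditioned at the chosen tolerance.
- SAA has no problem-independent sample size for (1) when $\alpha<3/16$, already for $d=2$.

Three questions remain open. First, our upper bound is polynomial in $1/\alpha$, whereas our lower bounds are logarithmic in $1/\alpha$ for fixed $d$. Second, Theorem 1 holds for each fixed comparison point, and we have not shown that it holds for all such points simultaneously. A simultaneous version would cover the minimum-variance definition of $\sigma(x)$ when there are several optima. Third, our constants are very large, Locate solves a nonconvex problem, and the lists of basic points grow exponentially with $d$. It would be valuable to achieve (1) by solving polynomially many convex programs.
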